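# Nearly Minimax Ridge Regression: The Exact Exponent of the Risk Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

For a badly conditioned design, the ridge estimators that stabilize least squares tend not to be minimax. Casella (1977) suggested a compromise in which some excess risk is tolerated. We determine how much this compromise can yield when the tolerance is small.

Consider the normal linear model with a fixed design $Z$ of full rank $p<n$, a positive definite loss matrix $Q$ and a positive definite penalty matrix $\Omega$. Let the ridge constant be any function of the data, and let the risk exceed that of least squares by at most $\varepsilon$. As $\varepsilon\to0$, the largest possible reduction in risk at a fixed parameter point is $\varepsilon^b$, up to powers of $\log(1/\varepsilon)$, where

$$b=\prod_{i=1}^p\frac{(m_i-m_{i+1}-\cdots-m_p)_+}{2m_i}$$

and $m_1\ge\cdots\ge m_p$ are the eigenvalues of $(Z'Z)^{-1}Q(Z'Z)^{-1}\Omega$. Using $p$ data-dependent ridge constants, ordered like the $m_i$, does not change the exponent.

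Suppose also that design, loss and penalty are simultaneously diagonal. If the first $j$ differences $m_i-m_{i+1}-\cdots-m_p$ are positive and the next is negative, the reduction has exact order $(\log(1/\varepsilon))^{-j/2}$. We obtain corresponding rates for the expected improvement of the condition number by ordinary ridge regression.

## 1. Introduction

Hoerl and Kennard (1970) wanted two things from ridge regression: a better conditioned system of equations, and a smaller risk than least squares. Casella (1977, 1980) found that his conditions for the second goal work against the first, and ended by proposing that one settle for an estimator of bounded risk. This leaves a quantitative question. If the risk may exceed the minimax value by $\varepsilon$, how much can ridge regression gain?

We work in the model

$$Y=Z\beta+e,\qquad e\sim N(0,\sigma^2I_n),\tag{1.1}$$

where $Z$ is $n\times p$ of rank $p<n$. The loss of an estimate $\tilde\beta$ is $\sigma^{-2}(\tilde\beta-\beta)'Q(\tilde\beta-\beta)$, with $Q$ positive definite. Put $\Sigma=(Z'Z)^{-1}$. The least squares estimator $\hat\beta$ is minimax, with constant risk $\operatorname{tr}Q\Sigma$. For a positive definite $\Omega$, the ridge estimator is

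$$(Z'Z+k\Omega)^{-1}Z'Y.\tag{1.2}$$

The constant $k\ge0$ may be chosen by cross-validation, by empirical Bayes methods, or by any other rule.

Let $m_1\ge\cdots\ge m_p>0$ be the eigenvalues of $\Sigma Q\Sigma\Omega$, and define

$$\tau_i=m_i+\cdots+m_p,\qquad b_i=1-\frac{\tau_i}{2m_i},\qquad b=\prod_{i=1}^p(b_i)_+ .\tag{1.3}$$

Then $0\le b\le2^{-p}$, and $b>0$ exactly when each eigenvalue exceeds the sum of all those after it.

Earlier work centers on the sign of $b_1$. Casella's minimax conditions, like those of Thisted (1976), concern particular formulas for $k$ and require the trace condition $b_1<0$. Bock (1975) and Brown (1975) met the same kind of condition for spherically symmetric estimators.

Minimaxity can be recovered for $p\ge3$ by shrinking the poorly determined coordinates less. This is done by Strawderman (1978), Berger (1982) and Tan (2015). Casella (1985) showed that minimaxity and a lower condition number can be combined for some designs. Maruyama and Strawderman (2005) did so for all designs with $p\ge3$, by giving up the natural ordering of the shrinkage. Maruyama, Brown and George (2022) keep that ordering and replace the risk by an average risk.

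The problem of improving an estimator under a bound on its maximum risk is due to Hodges and Lehmann (1952). Efron and Morris (1971) and Bickel (1983) treat it for a normal mean, with no restriction on the form of the estimator. We know of no earlier determination of its rate for ridge regression with several regressors.

Our main result is that the best reduction in risk at a fixed parameter point is $\varepsilon^b$, up to logarithmic factors, for every $Z$, $Q$ and $\Omega$. Thus the answer depends on all $p$ numbers $b_i$. The upper bound holds even if $\sigma$ is known and $p$ ordered ridge constants are used. It is attained, up to logarithmic factors, by one ridge constant with $\sigma$ unknown.

Section 2 gives the canonical form. Section 3 constructs the rules, and Section 4 proves the matching bound. Section 5 finds exact logarithmic rates in the diagonal case. Section 6 treats the condition number and discusses the results.

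## 2. The Canonical Problem

Fix a nonsingular matrix $L$ such that

$$L'L=\Omega,\qquad L\Sigma Q\Sigma L'=M=\operatorname{diag}(m_1,\ldots,m_p).$$

A suitable rotation of $\Omega^{1/2}$ has these properties. For $K=\operatorname{diag}(k_1,\ldots,k_p)$, let

$$\hat\beta(K)=(Z'Z+L'KL)^{-1}Z'Y .$$

We allow $k_i=\infty$, which constrains the $i$th coordinate of $L\hat\beta(K)$ to be zero.

**Definition 2.1:** An *ordered rule* is a measurable, possibly randomized, choice of $K$ from the data with $\infty\ge k_1\ge\cdots\ge k_p\ge0$. It is *scalar* if $K=kI$, which gives (1.2).

When $Q=\Omega=I$, the ordering says that smaller eigenvalues of $Z'Z$ are raised at least as much as larger ones. This is the stability requirement (6.3) of Casella (1977), except that all $p$ constants may now depend freely on the data. The class then includes principal components regression with a data-dependent number of components.

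Put $X=L\hat\beta$, $\theta=L\beta$ and $S=L\Sigma L'$, so that $X\sim N(\theta,\sigma^2S)$. Write

$$\xi=L\hat\beta(K),\qquad a=S^{-1}(X-\xi).$$

The normal equations give

$$\xi=X-Sa,\qquad a_i=k_i\xi_i\ \text{ if }k_i<\infty,\qquad \xi_i=0\ \text{ if }k_i=\infty.\tag{2.1}$$

Hence $a'Sa\le a'X$, and $|a|$ is at most a constant times $|X|$. Since $\hat\beta-\hat\beta(K)=\Sigma L'a$, the risk of $\hat\beta$ minus that of $\hat\beta(K)$ is

$$G=\sigma^{-2}E\{2(X-\theta)'S^{-1}Ma-a'Ma\}.\tag{2.2}$$

We do not assume that $S$ is diagonal unless we say so.

**Definition 2.2:** A rule is *$\varepsilon$-minimax* if $G\ge-\varepsilon$ for all $(\beta,\sigma)$. Fix a point $(\beta_0,\sigma_0)$. Let $\Gamma(\varepsilon)$ be the supremum of $G$ at that point over $\varepsilon$-minimax ordered rules. Let $\Gamma_0(\varepsilon)$ be the supremum over $\varepsilon$-minimax scalar rules.

Let $v=|Y-Z\hat\beta|$. The rules we construct are functions of $X/v$, so their risks depend only on $\beta/\sigma$. Our upper bounds use the constraint $G\ge-\varepsilon$ only at $\sigma=\sigma_0$. We may therefore take $\sigma=\sigma_0=1$ and write $G=G(\theta)$ and $\theta_0=L\beta_0$. Then $v^2\sim\chi^2_{n-p}$, independently of $X$.

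Throughout,

$$\ell=\log(1/\varepsilon),$$

and $\varepsilon$ is sufficiently small. The positive constants $c$ and $C$ may change from line to line. They may depend on $Z,Q,\Omega,L$ and $\theta_0$, but not on $\varepsilon$ or on the rule. As long as $b_1,\ldots,b_i$ are positive, we set

$$\ell_1=\ell,\qquad \ell_{i+1}=b_i\ell_i,\qquad\text{so that}\qquad \ell_i-\ell_{i+1}=\frac{\tau_i\ell_i}{2m_i}.\tag{2.3}$$

Let $\phi$ be the $N(0,S)$ density. Suppose $\pi\ge0$ is Lipschitz and $\int(1+|\theta|^2)(\pi+|\nabla\pi|)\,d\theta<\infty$. Integrating (2.2) by parts in $\theta$ gives

$$\int G\pi\,d\theta=\bar E\iint\{-2a'M\nabla\pi(\theta)-a'Ma\,\pi(\theta)\}\,\phi(x-\theta)\,dx\,d\theta .\tag{2.4}$$

Here $\bar E$ averages over the residual vector and any randomization. These are independent of $X$, and their law does not involve $\theta$. No smoothness of the rule is needed.

## 3. Nearly Minimax Ridge Rules

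Our rule is built from a growing family of boxes. Each side of the box is held very short until a chosen time, after which it grows at the exponential rate $m_i$. The first lemma chooses these times so that the volume keeps pace with the square of the longest side.

**Lemma 3.1:** There are $T\in[c\ell,C\ell]$ and $t_1,\ldots,t_p\in[0,T]$ such that $w_i(t)=m_i(t-t_i)_+$ and $W(t)=\sum_iw_i(t)$ satisfy

$$2\max_iw_i(t)\le W(t)+b\ell\quad(0\le t\le T),\qquad W(T)+b\ell=\ell.\tag{3.1}$$

**Proof:** If $b=0$, choose $l$ with $\tau_l\ge2m_l$. Take $T=\ell/\tau_l$, with $t_i=0$ for $i\ge l$ and $t_i=T$ for $i<l$.

If $b>0$, then $\ell_{p+1}=b\ell$. Start the coordinates in the order $p,p-1,\ldots,1$, taking $t_i$ to be the time at which $W+b\ell$ reaches $\ell_{i+1}$. Let $T=t_0$ be the time at which it reaches $\ell_1$.

Consider $2w_i-W-b\ell$. It is nonpositive before $t_i$. On $[t_i,t_{i-1}]$ its slope is $2m_i-\tau_i>0$, and by (2.3) its value at $t_{i-1}$ is

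$$2m_i(\ell_i-\ell_{i+1})/\tau_i-\ell_i=0.$$

For $i>1$ its slope afterwards is at most $2m_i-\tau_{i-1}\le0$. This proves (3.1). The bounds on $T$ follow from $m_p\le W'\le\tau_1$ and $b\le1/2$. ∥

Put $\eta=\ell^{-3}$, and define

$$B_t=\prod_{i=1}^p[-\eta e^{w_i(t)},\eta e^{w_i(t)}],\qquad \rho(t)=T^{-1}\exp\{t/T-W(t)-b\ell\},$$

$$k(z)=\int_0^T\rho(t)\,1\{z\in B_t\}\,dt.\tag{3.2}$$

**Theorem 3.1:** For small $\varepsilon$, the scalar rule $k(X/v)$ satisfies

$$G(\theta)\ge c\,\varepsilon^b\ell^{-2}P_\theta(X\in vB_0)-\varepsilon/2\qquad\text{for all }\theta.\tag{3.3}$$

In particular it is $\varepsilon$-minimax, and $\Gamma_0(\varepsilon)\ge c\,\varepsilon^b\ell^{-3p-2}$.

**Proof:** Condition on $v$, and write $k=k(x/v)$. From (3.1),

$$k\le C,\qquad k|x|\le C\eta v,\qquad k|x|^2\le C\eta^2v^2.\tag{3.4}$$

Let $I(t)=\rho(t)\int_{vB_t}\phi(x-\theta)\,dx$. Changing variables from $vB_t$ to $vB_0$ and differentiating, we find

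$$I'(t)=\frac{I(t)}T+\rho(t)\int_{vB_t}\ \sum_{i:\,t_i<t}m_ix_i\,\partial_i\phi(x-\theta)\,dx$$

for almost all $t$. The coordinates missing from this sum satisfy $|x_i|\le\eta v$ on $vB_t$. Also,

$$\int_0^TI(t)\,dt=E(k\mid v),\qquad I(0)\ge0,\qquad I(T)\le\rho(T)\le C\varepsilon/T.$$

Since $\nabla\phi(x-\theta)=-S^{-1}(x-\theta)\phi(x-\theta)$, integration over $t$ and $v$ yields

$$E\{k(X-\theta)'S^{-1}MX\}\ge E\{k(T^{-1}-C\eta v|X-\theta|)\}-C\varepsilon/T.$$

For a scalar rule, $a=k(I+kS)^{-1}X$. Thus $|a|\le k|X|$ and $|a-kX|\le Ck^2|X|$. By (2.2) and (3.4),

$$G(\theta)\ge E\{k(2T^{-1}-C\eta v|X-\theta|-C\eta^2v^2)\}-C\varepsilon/T.$$

When $v$ and $|X-\theta|$ are both at most $\ell^{3/4}$, the expression in parentheses is at least $T^{-1}$. The complementary event contributes $O(e^{-c\ell^{3/2}})=o(\varepsilon)$, uniformly in $\theta$. Hence

$$G(\theta)\ge T^{-1}Ek-\varepsilon/2.$$

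The boxes increase with $t$, so the part of (3.2) with $t\le1$ shows that $k(z)\ge c\varepsilon^b/\ell$ on $B_0$. This proves (3.3). The last assertion follows because $P_{\theta_0}(X\in vB_0)\ge c\eta^p$ and $b\le1/2$. ∥

## 4. The Exact Exponent

We now bound the gain of every ordered rule by averaging it against a prior, in the manner of Blyth (1951) and Brown (1971). The prior is built so that shrinkage can profit only in regions where the total profit is small. We give the construction in a form that also serves in Section 5.

Let $1\le j\le p$, and suppose that $b_1,\ldots,b_j>0$. Write $x=(x^{(1)},x^{(2)})$ and $\theta=(\lambda,\omega)$, with $x^{(1)},\lambda\in\mathbb R^j$. If $j<p$, introduce a further variable $u\ge0$, and put $d\mu=e^u\,d\lambda\,du$. If $j=p$, put $u=0$ and $d\mu=d\lambda$.

For $0<\delta\le1/2$ and $r\ge1$, let $\mathcal C=(-r,r)^j$. In this section and the next,

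$$w_i=\log_+(|\lambda_i|/r),\qquad W=u+\sum_{i\le j}w_i .$$

Set

$$V_i=\ell_i-\ell_{j+1},\qquad \gamma_i=\frac{1+\delta}{1-\delta}\,\frac{\tau_i}{m_i},\qquad A=\frac{3\tau_1}{m_p},$$

so that $\ell\ge V_1>\cdots>V_{j+1}=0$. Define

$$\Psi_0=W-V_1,\qquad \Psi_l=W-\gamma_lw_l-A\sum_{i<l}w_i-V_{l+1}\quad(1\le l\le j),$$

$$\Psi=\max(0,\Psi_0,\ldots,\Psi_j),\qquad \pi=e^{-4\Psi}.\tag{4.1}$$

The function $\Psi$ is Lipschitz in $(\lambda,u)$, with a constant independent of $\varepsilon,\delta,r$. Also $(W-V_1)_+\le\Psi\le W$. Lemma 1 of the Appendix therefore gives

$$\varepsilon\int\pi\,d\mu\le Cr^j\ell^je^{-\ell_{j+1}}.\tag{4.2}$$

For fixed $\varepsilon$ and $r$, the function $\pi$ is at most a constant times $e^{-4u}\prod_i(1+|\lambda_i|)^{-4}$. This justifies the integrations below.

**Lemma 4.1:** Let $x\in\mathbb R^p$, let $K$ be ordered, and let $a$ be given by (2.1). Let $0\le h\le\min(k_j,C_0)$, where $C_0$ is a fixed constant. Put

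$$\dot\Psi=\sum_{i\le j}m_ia_i\frac{\partial\Psi}{\partial\lambda_i}+\tau_{j+1}h\frac{\partial\Psi}{\partial u},$$

omitting the last term if $j=p$. If $\delta r$ exceeds a sufficiently large constant, then for almost all $(\lambda,u)$ with $\lambda\notin\mathcal C$,

$$(8\dot\Psi-\tfrac12a'Ma)\,\pi\le H(\lambda,u)+C\pi\,1\{|x^{(1)}-\lambda|>\delta r/2\}.\tag{4.3}$$

Here $H\ge0$ does not depend on $x$, $K$ or $h$, and

$$\int H\,d\mu\le Cr^j\ell^j\exp(2\delta\ell-\ell_{j+1}).\tag{4.4}$$

The constants do not depend on $\delta$ or $r$.

**Proof:** We always have

$$8\dot\Psi-\tfrac12a'Ma\le C+C|a|-c|a|^2.$$

The right side is bounded above, and is negative when $|a|$ exceeds some constant $C_1$. We may therefore assume that $|a|\le C_1$ and $|x^{(1)}-\lambda|\le\delta r/2$. For $\delta r$ large, (2.1) then gives $|\xi_l-\lambda_l|\le\delta r$ for all $l\le j$.

Let a dot denote the directional derivative used to define $\dot\Psi$. If $|\lambda_l|<r$, then $\dot w_l=0$. If $|\lambda_l|>r$, then $\xi_l/\lambda_l\in[1-\delta,1+\delta]$, so $k_l$ is finite and

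$$\dot w_l=m_lk_l\,\xi_l/\lambda_l\ge0 .$$

Let $i$ be the first index with $|\lambda_i|>r$. The ordering of $K$ and the bound $h\le k_j$ give

$$\dot W\le(1+\delta)\tau_ik_i,\qquad \dot w_i\ge(1-\delta)m_ik_i .$$

Hence $\dot\Psi_i\le0$ by the choice of $\gamma_i$, and $\dot\Psi_l\le0$ for $l>i$ by the choice of $A$.

At a point of differentiability, the gradient of $\Psi$ equals that of a function attaining the maximum in (4.1). Thus $\dot\Psi\le0$ unless the maximum is attained by some $\Psi_l$ with $l<i$.

In that case, since $\Psi_l=W-V_{l+1}$ for all $l<i$, we have $\Psi=W-V_i$ and $\dot\Psi=\dot W$. The inequality $\Psi\ge\Psi_i$ now reads $\gamma_iw_i\ge V_i-V_{i+1}$. By (2.3),

$$2w_i\ge\frac{1-\delta}{1+\delta}\,\ell_i\ge\ell_i-2\delta\ell .$$

Since $k_i\le2|a_i|/|\lambda_i|$, it follows that

$$8\dot\Psi-\tfrac12a'Ma\le C\frac{|a_i|}{|\lambda_i|}-ca_i^2\le\frac C{\lambda_i^2}\le Ce^{2\delta\ell-\ell_i}.$$

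So (4.3) holds with

$$H=C\sum_{i\le j}e^{2\delta\ell-\ell_i}\,e^{-4(W-V_i)_+}.$$

Lemma 1 of the Appendix gives (4.4). ∥

We can now prove the main theorem.

**Theorem 4.1:** In the model (1.1), for all positive definite $Q$ and $\Omega$, every fixed $(\beta_0,\sigma_0)$, and all sufficiently small $\varepsilon$,

$$c\,\varepsilon^b\ell^{-3p-2}\le\Gamma_0(\varepsilon)\le\Gamma(\varepsilon)\le C\varepsilon^b\ell^{5p}.$$

Consequently

$$\lim_{\varepsilon\to0}\frac{\log\Gamma_0(\varepsilon)}{\log\varepsilon}=\lim_{\varepsilon\to0}\frac{\log\Gamma(\varepsilon)}{\log\varepsilon}=\prod_{i=1}^p\frac{(m_i-m_{i+1}-\cdots-m_p)_+}{2m_i}.$$

**Proof:** The lower bound is Theorem 3.1. If $b=0$, the upper bound follows from $G\le\operatorname{tr}Q\Sigma$.

Suppose $b>0$, and consider an $\varepsilon$-minimax ordered rule. Use (4.1) with $j=p$, $\delta=1/\ell$ and $r=\ell^2$. The expression in braces in (2.4) is $(8\dot\Psi-a'Ma)\pi$. On $\mathcal C$ we have $\pi=1$ and $\dot\Psi=0$. Off $\mathcal C$ we apply Lemma 4.1. Since $P_\theta(|X-\theta|>\ell/2)\le\varepsilon$, the bounds (4.2) and (4.4) give

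$$\int\{G(\theta)+\varepsilon+\tfrac12E_\theta(a'Ma)\}\,\pi(\theta)\,d\theta\le C\varepsilon^b\ell^{3p}.\tag{4.5}$$

Now $G+\varepsilon\ge0$, and $\mathcal C$ contains $\theta_0+[-1,1]^p$ when $\varepsilon$ is small. The integral of $|G|$ over that cube is therefore at most $C\varepsilon^b\ell^{3p}$. Lemma 2 of the Appendix gives $G(\theta_0)\le C\varepsilon^b\ell^{5p}$. ∥

## 5. Exact Logarithmic Rates

When $b=0$, Theorem 4.1 leaves a power of $\ell$ undetermined. Here we find it, apart from ties, when

$$S=\operatorname{diag}(d_1,\ldots,d_p).$$

The matrix $L$ can be chosen to make $S$ diagonal whenever one change of coordinates diagonalizes the three quadratic forms $Z'Z$, $Q$ and $\Omega$. This covers ordinary ridge regression under squared error or in-sample prediction loss. It also covers the estimators of Casella (1977) for arbitrary $Q$.

**Theorem 5.1:** Let $S$ be diagonal and $0\le j<p$. The following hold for small $\varepsilon$.

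i) If $b_{j+1}<0$, then $\Gamma_0(\varepsilon)\ge c\,\ell^{-j/2}$.

ii) If $b_1,\ldots,b_j>0$, then $\Gamma(\varepsilon)\le C\ell^{-j/2}$.

When both conditions hold, $\Gamma_0(\varepsilon)$ and $\Gamma(\varepsilon)$ have exact order $(\log(1/\varepsilon))^{-j/2}$.

**Proof:** We now have $a_i=h_iX_i$, where $h_i=k_i/(1+k_id_i)$. Let $\phi_1$ be the density of $X^{(1)}-\lambda$.

*Part (i).* Put $\Delta=\tau_{j+1}-2m_{j+1}>0$. For a constant $\zeta\in(0,1]$ to be chosen, take

$$k=\frac{\zeta v^2}{v^2+|X^{(2)}|^2}\ 1\{|X^{(1)}|\le\zeta v\ell^{-1/2}\}.\tag{5.1}$$

If $j=0$ the indicator is absent, and this is a rule of the classical kind. For $i>j$,

$$\frac{\partial a_i}{\partial x_i}\ge k\Big(1-C\zeta-\frac{2x_i^2}{v^2+|x^{(2)}|^2}\Big).$$

Also $a'Ma\le C\zeta v^2k$. Integrating by parts in the last $p-j$ coordinates, as in Stein (1981), we obtain

$$G(\theta)\ge E\big\{k\big[2\Delta-C\zeta(1+v^2)-C\zeta\ell^{-1/2}v|X^{(1)}-\lambda|\big]\big\}.\tag{5.2}$$

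If $k>0$, then $v+|X^{(1)}-\lambda|\ge|\lambda|$. Normal and chi-square tail bounds therefore provide a constant $C_2$, independent of $\zeta$, such that $G(\theta)\ge-\varepsilon$ whenever $|\lambda|>C_2\ell^{1/2}$.

Suppose $|\lambda|\le C_2\ell^{1/2}$. On $\{k>0\}$, the bracket in (5.2) is at least $2\Delta-C\zeta(1+v^2)$. Put

$$N(\theta)=\zeta^{j+1}\ell^{-j/2}\phi_1(\lambda)\,E_\theta(1+|X^{(2)}|^2)^{-1}.$$

Comparing $\phi_1(x^{(1)}-\lambda)$ with $\phi_1(\lambda)$ on the ball in (5.1) gives

$$cv^j\min(1,v^2)e^{-C\zeta(1+v^2)}\le\frac{E(k\mid v)}{N(\theta)}\le Cv^j\max(1,v^2)e^{C\zeta(1+v^2)}.$$

For small $\zeta$, it follows that $Ek\ge cN(\theta)$ and $E\{k(1+v^2)\}\le CEk$, with constants independent of $\zeta$. Fixing $\zeta$ small enough, we get $G(\theta)\ge\Delta\,Ek\ge0$. The rule is thus $\varepsilon$-minimax, and

$$G(\theta_0)\ge\Delta\,E_{\theta_0}k\ge c\,\ell^{-j/2}.\tag{5.3}$$

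*Part (ii).* The case $j=0$ is trivial. Let $j\ge1$, and consider an $\varepsilon$-minimax ordered rule. Put $\alpha=\tau_{j+1}$ and $h=\max_{i>j}h_i$. All the $h_i$ are bounded, and the ordering gives

$$h\le k_j,\qquad h\le Ch_i\quad(i\le j).\tag{5.4}$$

Let $\bar b=b_1\cdots b_j$. Use (4.1) with $\delta=\bar b/4$ and $r=C_3\ell^{1/2}$, where $C_3$ is so large that

$$P_\theta(|X^{(1)}-\lambda|>\delta r/2)\le\varepsilon.$$

Next take $R=c_3\ell^{1/2}$, where $c_3$ is so small that $jRr\le\bar b\ell/4$ and $2Rd_i\le r$ for $i\le j$. Define

$$g(\lambda)=\exp\Big\{R\sum_{i\le j}\min(|\lambda_i|,r)\Big\}\le\varepsilon^{-\bar b/4},\qquad F_t(x^{(2)})=\exp\Big\{-\sum_{i>j}\frac{e^{-2m_it}x_i^2}{2d_i}\Big\}.$$

Our prior is an integral over $t>0$ of product measures. For given $t$, let $\lambda$ have density $g(\lambda)\pi(\lambda,\alpha t)$. Give $\omega$ the centered normal law with independent coordinates of variances $d_i(e^{2m_it}-1)$, multiplied by the constant $\int F_t\,dx^{(2)}=ce^{\alpha t}$. The marginal density of $X^{(2)}$ is then $F_t$. The prior has finite second moments, since $m_{j+1}\le\alpha$.

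In the average of (2.2), the linear terms with $i>j$ contribute the factor

$$2\sum_{i>j}\frac{m_ih_ie^{-2m_it}x_i^2}{d_i}\,F_t\le2h\,\frac{\partial F_t}{\partial t}.$$

Integrate this bound by parts in $t$, discarding the nonpositive boundary term at $t=0$. Integrate the linear terms with $i\le j$ by parts in $\lambda$. The integral of $G$ against the prior is then at most

$$\bar E\iiint\Big[8\dot\Psi-a'Ma-2R\sum_{i\le j}m_ih_ix_i\operatorname{sgn}(\lambda_i)1\{|\lambda_i|<r\}\Big]g\,\pi\,F_t\,\phi_1(x^{(1)}-\lambda)\,d\lambda\,dt\,dx.\tag{5.5}$$

By (4.2) and $G\ge-\varepsilon$, it is also at least $-Cr^j\ell^j\varepsilon^{3\bar b/4}$.

First consider the part of (5.5) with $\lambda\notin\mathcal C$. The function $g\pi$ is even in each $\lambda_i$. Pairing $\lambda_i$ with $-\lambda_i$ shows that the terms containing $R$ make a nonpositive contribution. By Lemma 4.1 and (4.2), the other terms contribute at most $Cr^j\ell^j\varepsilon^{\bar b/4}$.

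For $\lambda\in\mathcal C$ we have $\pi=e^{-4\alpha t}$ and $\dot\Psi=\alpha h$. Put

$$f(x^{(1)})=\int_{\mathcal C}g(\lambda)\phi_1(x^{(1)}-\lambda)\,d\lambda,\qquad \psi(x^{(2)})=\int_0^\infty e^{-4\alpha t}F_t\,dt,\qquad q(y)=y\tanh y.$$

The function $f$ is a product of functions of the form treated in Lemma 3 of the Appendix. That lemma and the preceding bounds give

$$\bar E\int\Big[\sum_{i\le j}m_ih_iq(Rx_i)-8\alpha h\Big]f\psi\,dx\le Cr^j\ell^j\varepsilon^{\bar b/4}\le CR^{-j}.\tag{5.6}$$

By (5.4), there is a constant $C_4$ such that the bracket is at least $h+\frac12\sum_{i\le j}m_ih_iq(Rx_i)$ whenever $\max_{i\le j}|x_i|>C_4/R$. On the remaining set all these terms are bounded. Moreover $f\le Cf(0)$ there, by Lemma 3 and because $r/R$ is constant. Since $\int\psi<\infty$ and $f(0)\ge c$, (5.6) implies

$$\bar E\int\Big[h+\sum_{i\le j}h_iq(Rx_i)\Big]\frac f{f(0)}\,\psi\,dx\le CR^{-j}.\tag{5.7}$$

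Let $\Theta$ be the list of the $2^p$ vectors obtained by changing signs of coordinates of $\theta_0$, and let $\theta\in\Theta$. The event $\{|X_i|\le2Rd_i\text{ for }i\le j\}$ has probability at least $1-Ce^{-cR^2}$. On this event, $f\ge4^{-j}f(0)$ by Lemma 3, and $x_i^2\le Cq(Rx_i)$ for $i\le j$. Also $\psi\ge cF_1$, and $F_1$ is at least a constant times the product of $1+|x^{(2)}|^2$ and the density of $X^{(2)}$. Therefore (5.7) gives

$$E_\theta\Big\{h+\sum_{i=1}^ph_iX_i^2\Big\}\le C\ell^{-j/2},\qquad\theta\in\Theta.\tag{5.8}$$

Finally, $\sum_{\theta\in\Theta}x_i\theta_i\,\phi(x-\theta)\ge0$ for every $x$ and $i$. Thus (2.2) and (5.8) yield

$$G(\theta_0)-2^p\varepsilon\le\sum_{\theta\in\Theta}G(\theta)\le\sum_{\theta\in\Theta}\sum_{i=1}^p\frac{2m_i}{d_i}E_\theta(h_iX_i^2)\le C\ell^{-j/2}.\quad\|$$

## 6. Near Minimaxity and Conditioning

Consider ordinary ridge regression, so that $\Omega=I$ and the rule is scalar. Suppose the extreme eigenvalues $\lambda_{\max}$ and $\lambda_{\min}$ of $Z'Z$ are distinct. The matrix inverted in (1.2) has condition number $\kappa(k)=(\lambda_{\max}+k)/(\lambda_{\min}+k)$. The fraction of the ill-conditioning that is removed is

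$$\frac{\kappa(0)-\kappa(k)}{\kappa(0)-1}=\frac k{\lambda_{\min}+k}.$$

Let $\Lambda(\varepsilon)$ be the supremum of its expectation at $(\beta_0,\sigma_0)$ over $\varepsilon$-minimax scalar rules.

**Theorem 6.1:** For every such design, every $Q$, and small $\varepsilon$,

$$c\,\varepsilon^{bp/(p+2)}\ell^{-3p}\le\Lambda(\varepsilon)\le C\varepsilon^{bp/(p+2)}\ell^{3p}.\tag{6.1}$$

If $S$ is diagonal, $b_1,\ldots,b_j>0$ and $b_{j+1}<0$, then $\Lambda(\varepsilon)$ has exact order $\ell^{-j/2}$.

**Proof:** The last assertion follows from (5.3) and (5.8).

For the upper bound in (6.1) we may assume $b>0$. Fix a number $N$ with $NM-S$ positive definite, and let $\nu$ be the $N(0,NM-S)$ density. Under this prior $X\sim N(0,NM)$, and

$$\int G\nu\,d\theta=E_\nu\{2X'a/N-a'Ma\}.$$

The prior in (4.5) satisfies $\pi\ge\prod_i(1+|\theta_i|)^{-4}\ge c\nu$. Hence $E_\nu(X'a)\le C\varepsilon^b\ell^{3p}$. Since $X'a\ge0$ and the $N(\theta_0,S)$ density is at most a constant times the $N(0,NM)$ density, the same bound holds for $E_{\theta_0}(X'a)$. Now $X'a\ge c|X|^2k/(\lambda_{\min}+k)$. For every $s>0$, therefore,

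$$E_{\theta_0}\frac k{\lambda_{\min}+k}\le Cs^p+Cs^{-2}\varepsilon^b\ell^{3p}.$$

Take $s=\varepsilon^{b/(p+2)}$.

For the lower bound, change the rule (3.2) to $k=1$ on the ball $|z|\le s$, where now $s=\eta\varepsilon^{b/(p+2)}$. Given $v$, the change in $a$ is odd in $x$ and is at most $C|x|$ in norm. We may thus subtract the constant $\nabla\phi(-\theta)$ from $\nabla\phi(x-\theta)$ in the linear term of (2.2). The change in the conditional gain is then at most

$$C(sv)^{p+2}\sup_{|x|\le sv}(1+|x-\theta|^2)\phi(x-\theta)$$

in absolute value. If $v$ and $|\theta|$ are at most $\ell^{3/4}$, this is at most $C\varepsilon^b\ell^{-3}P_\theta(X\in vB_0\mid v)$, which is absorbed by the positive term in (3.3). The other cases contribute $o(\varepsilon)$, uniformly in $\theta$. So the new rule is $\varepsilon$-minimax, and $P_{\theta_0}(k=1)\ge cs^p$. ∥

To illustrate, take $Q=\Omega=I$, so that the $m_i$ are the squared eigenvalues of $(Z'Z)^{-1}$.

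Suppose first that those eigenvalues are $d,1,1,1$, with $d>1$. For $d<\sqrt3$, a fixed gain is available however small $\varepsilon$ is. For $d>\sqrt3$, the best gain in risk and the best expected gain in conditioning both have order $(\log(1/\varepsilon))^{-1/2}$. Equivalently, the least excess risk needed for a small gain $g$ lies between $e^{-C/g^2}$ and $e^{-c/g^2}$. The conflict that Casella observed is present here for every ordered rule, but an exponentially small concession overcomes it.

If instead consecutive eigenvalues differ by a factor of at least $\sqrt2$, then $b>0$ and the concession must be polynomial in $g$, namely $g^{1/b+o(1)}$. For eigenvalues $4,2,1$ we get $b=33/512$. In both examples, a single ridge constant attains the same rate as $p$ ordered ones, up to logarithmic factors in the second.

These are statements about orders as $\varepsilon\to0$, for a fixed design and a fixed parameter point. We have not tracked how the constants depend on the design. We have also not determined the power of the logarithm when $b>0$, when $S$ is not diagonal, or when the first nonpositive $b_i$ equals zero. Theorem 4.1 gives the power of $\varepsilon$ in all of these cases.

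## Appendix: Computational Lemmas

**Lemma 1:** With $W$ and $\mu$ as in Section 4, and $V\ge0$,

$$\int e^{-4(W-V)_+}\,d\mu\le Cr^j(1+V)^je^V .$$

**Proof:** The image of $d\lambda_i$ under $w_i$ is $2re^{w_i}$ times the sum of a unit mass at zero and Lebesgue measure on $(0,\infty)$. Hence

$$\mu\{N\le W<N+1\}\le Cr^j(1+N)^je^N$$

for every integer $N\ge0$. Multiply by $e^{-4(N-V)_+}$ and sum over $N$. ∥

**Lemma 2:** Let $J=\theta_0+[-1,1]^p$. For every ordered rule and small $\varepsilon$,

$$|G(\theta_0)|\le C\ell^{2p}\Big(\varepsilon+\int_J|G|\Big).$$

**Proof:** Since $|a|\le C|X|$, the integral (2.2) extends to an entire function of $\theta\in\mathbb C^p$. On the polydisc of radius 4 about $\theta_0$, it is bounded by a constant independent of the rule. By Cauchy's estimates, its Taylor polynomial $P$ of degree $N=\lceil2\ell\rceil$ satisfies $|G-P|\le C2^{-N}\le C\varepsilon$ on $J$.

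We now use the usual proof of Nikolskii's inequality. Expanding $P$ in products of Legendre polynomials and applying the Cauchy–Schwarz inequality gives

$$\sup_JP^2\le(N+1)^{2p}\int_JP^2\le(N+1)^{2p}\sup_J|P|\int_J|P|.$$

Thus $\sup_J|P|\le(N+1)^{2p}\int_J|P|$, and the result follows. ∥

**Lemma 3:** Let $\varphi$ be the $N(0,d)$ density, let $R>0$ and $r\ge2Rd$, and put

$$f(x)=\int_{-r}^re^{R|\lambda|}\varphi(x-\lambda)\,d\lambda.$$

Then

$$x\int_{-r}^r\operatorname{sgn}(\lambda)\,e^{R|\lambda|}\varphi(x-\lambda)\,d\lambda\ge\tfrac12\,x\tanh(Rx)\,f(x)$$

and

$$\tfrac14\,e^{R|x|-x^2/2d}\le\frac{f(x)}{f(0)}\le\cosh(rx/d).$$

**Proof:** Let $P_x$ be the law on $(0,r)$ with density proportional to

$$\cosh(x\lambda/d)\exp(R\lambda-\lambda^2/2d).$$

The law $P_0$ is $N(Rd,d)$ conditioned on $(0,r)$. Since $r\ge2Rd$, we have $P_0(\lambda\ge Rd)\ge1/2$. The likelihood ratio of $P_x$ to $P_0$ is nondecreasing in $\lambda$, so $P_x(\lambda\ge Rd)\ge1/2$ as well.

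The left side of the first inequality equals $f(x)\,|x|\,E_x\tanh(|x|\lambda/d)$. Also $f(x)/f(0)=e^{-x^2/2d}E_0\cosh(x\lambda/d)$. Both assertions follow. ∥

## References

1. Berger, J. O. (1982). Selecting a minimax estimator of a multivariate normal mean. *Ann. Statist.* 10, 81–92.

2. Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*, 511–528. Academic Press, New York.

3. Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* 22, 22–42.

4. Bock, M. E. (1975). Minimax estimators of the mean of a multivariate normal distribution. *Ann. Statist.* 3, 209–218.

5. Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42, 855–903.

6. Brown, L. D. (1975). Estimation with incompletely specified loss functions (the case of several location parameters). *J. Amer. Statist. Assoc.* 70, 417–427.

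7. Casella, G. (1977). Minimax ridge regression estimation. Mimeograph Series #497, Department of Statistics, Purdue University.

8. Casella, G. (1980). Minimax ridge regression estimation. *Ann. Statist.* 8, 1036–1056.

9. Casella, G. (1985). Condition numbers and minimax ridge regression estimators. *J. Amer. Statist. Assoc.* 80, 753–758.

10. Efron, B., and Morris, C. (1971). Limiting the risk of Bayes and empirical Bayes estimators, Part I: the Bayes case. *J. Amer. Statist. Assoc.* 66, 807–815.

11. Hodges, J. L., and Lehmann, E. L. (1952). The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.* 23, 396–407.

12. Hoerl, A. E., and Kennard, R. W. (1970). Ridge regression: biased estimation for nonorthogonal problems. *Technometrics* 12, 55–67.

13. Maruyama, Y., Brown, L. D., and George, E. I. (2022). Ensemble minimaxity of James–Stein estimators. arXiv:2206.10856.

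14. Maruyama, Y., and Strawderman, W. E. (2005). A new class of generalized Bayes minimax ridge regression estimators. *Ann. Statist.* 33, 1753–1770.

15. Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1135–1151.

16. Strawderman, W. E. (1978). Minimax adaptive generalized ridge regression estimators. *J. Amer. Statist. Assoc.* 73, 623–627.

17. Tan, Z. (2015). Improved minimax estimation of a multivariate normal mean under heteroscedasticity. *Bernoulli* 21, 574–603.

18. Thisted, R. A. (1976). Ridge regression, minimax estimation, and empirical Bayes methods. Ph.D. Thesis, Stanford University.
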